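# The tapered local Dirichlet process and the limits of local dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** The local Dirichlet process (lDP) has Dirichlet process marginals with precision α and is independent at predictor values at least 2ψ apart. We determine how much dependence any prior indexed by $\mathbb R^p$, with these two properties and a non-atomic base measure, can retain at shorter distances. Dependence is measured by ρ, the clustering probability multiplied by α+1, which equals the correlation for the lDP and for the priors constructed here. Let $s=\sqrt p\,t/\psi$. The smallest loss $1-\rho$ that can be guaranteed up to distance $t$ has order $\min\{1,s,(1+1/\alpha)s^2\}$, uniformly in all parameters, whereas the lDP loses order $\min\{1,s\}$. The optimal order is attained by a new prior, the tapered lDP. When $p$ and α both tend to infinity, this prior is asymptotically optimal at every fixed $s$, and we find the optimal curve. The best constant $K$ in the bound $1-\rho\le Ks^2$ tends to $1-\pi^2/12$ in that limit. It is asymptotic to $1/(6\alpha)$ when $p\to\infty$ and $\alpha\to0$.

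**Keywords** Dependent Dirichlet process · Clustering probability · Finite range dependence · Isoperimetric inequality · Non-parametric Bayes

## 1 Introduction

Mixtures based on the Dirichlet process (DP) of Ferguson (1973) extend to regression through models of the form
$$f(y\mid x)=\int f(y\mid\theta)\,G_x(\mathrm d\theta),\qquad x\in\mathbb R^p .$$
The prior for the collection $\{G_x\}$ decides which subjects can share a mixture component. Many such priors have been proposed since MacEachern (1999). Reviews are given by Foti and Williamson (2015) and Quintana et al. (2022).

One line of work keeps all atoms at all predictor values and lets their weights vary (Barrientos et al. 2012; Lee et al. 2024). The weights can then be continuous, but distant measures are never independent. Kernel stick-breaking (Dunson and Park 2008) can localize the atoms, at the cost of the DP marginals. A third line keeps the marginals by reordering components or switching them on and off (Griffin and Steel 2006, 2010; Rao and Teh 2009).

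The local Dirichlet process (lDP) of Chung and Dunson (2011) belongs to the third line. It has three attractive properties: (1) every $G_x$ is a DP; (2) measures at distance at least 2ψ are independent; (3) nearby measures are strongly dependent. Their Theorems 2 and 3 give the clustering probability and the correlation, and both fall linearly near distance zero. It is natural to ask how far (3) can be improved while (1) and (2) are kept.

Two earlier results bear on this question. Ehm et al. (2004) found the least curvature at the origin of a compactly supported isotropic correlation function, with no constraint on the marginals. When α=0, each $G_x$ is a point mass and the prior is a random partition with cells of bounded diameter. Charikar et al. (1998) found the optimal order of the separation probability for such partitions, and the loss is necessarily linear (see also Naor 2024). To our knowledge, the question has not been settled for any α>0.

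This article determines the optimal order for every α>0, every dimension and every distance. In high dimension it also determines the whole optimal curve for large α, and the sharp curvature for both large and small α. The impossibility results assume no stick-breaking form, stationarity or regularity. The matching priors let the atoms of the lDP fade out gradually while preserving the DP marginals exactly.

Section 2 defines the class of priors. Section 3 introduces the tapered lDP, and Sect. 4 gives the bounds for the whole class. Section 5 is a discussion. All proofs are in the Appendix.

## 2 Local priors with Dirichlet marginals

### 2.1 Local priors

Fix α>0, ψ>0 and a non-atomic probability measure $G_0$ on a Polish space. The letters $c,C$ denote positive universal constants, and $|\cdot|$ is the Euclidean norm.

**Definition 1** A collection $\{G_x:x\in\mathbb R^p\}$ is a *local prior* if $G_x\sim\mathrm{DP}(\alpha G_0)$ for every $x$, and $G_x,G_{x'}$ are independent whenever $|x-x'|\ge2\psi$.

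Let $\kappa_{x,x'}$ be the probability that conditionally independent draws from $G_x$ and $G_{x'}$ coincide, and put $\rho_{x,x'}=(\alpha+1)\kappa_{x,x'}$. Since $\kappa_{x,x}=1/(\alpha+1)$,
$$1-\rho_{x,x'}=\frac{\alpha+1}{2}\,\mathbb E\sum_\theta\big(G_x\{\theta\}-G_{x'}\{\theta\}\big)^2. \tag{1}$$

**Lemma 1** *Every local prior satisfies $\inf_B\mathrm{Corr}\{G_x(B),G_{x'}(B)\}\le\rho_{x,x'}$, where $B$ ranges over sets with $0<G_0(B)<1$. If $G_x=\sum_hw_h(x)\delta_{\theta_h}$, with the $\theta_h$ iid from $G_0$ and independent of the weights, the correlation equals $\rho_{x,x'}$ for all such $B$.*

The second assertion is known (Franzolini et al. 2025, Proposition 4) and applies to all our constructions. Hence the theorems below also hold with ρ replaced by the infimum of the correlations.

Define the scaled distance $s_{x,x'}=\sqrt p\,|x-x'|/\psi$. We study
$$\rho^*_{p,\alpha}(s)=\sup\ \inf_{s_{x,x'}\le s}\rho_{x,x'},\qquad K_{p,\alpha}=\inf\ \sup_{x\ne x'}\frac{1-\rho_{x,x'}}{s_{x,x'}^2},$$
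where the outer extrema are over all local priors. Neither quantity depends on ψ.

### 2.2 The local Dirichlet process

Let $\{(\Gamma_h,\tau_h)\}$ be a Poisson process with Lebesgue intensity on $\mathbb R^p\times(0,\infty)$, marked with iid atoms $\theta_h\sim G_0$. The lDP attaches Beta(1,α) fractions to the points. It builds $G_x$ by stick-breaking from the points with $|x-\Gamma_h|<\psi$, taken in increasing order of $\tau_h$. On a bounded predictor space this is the isotropic lDP of Chung and Dunson (2011).

At scaled distance $s$, their Theorem 3 reads
$$1-\rho=\frac{(\alpha+2)\,\delta_p(s)}{\alpha+1+\delta_p(s)},\qquad \delta_p(s)=\Pr\big(\sqrt p\,|U_1|\le s/2\big), \tag{2}$$
where $U$ is uniform on the unit ball. Here $\delta_p(s)$ is the fraction of one neighborhood lying outside the other. The function $\delta_p$ is concave, its slope at zero is at most $1/2$, and $\delta_p(4)\ge3/4$ by Chebyshev's inequality. Therefore
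$$\tfrac3{16}\min(s,4)\le\delta_p(s)\le s/2, \tag{3}$$
and the loss in (2) has order $\min(1,s)$ for every α.

A different distance or location distribution cannot remove the linear loss. If $P$ is the Jaccard overlap of two neighborhoods, the same theorem gives $1-\rho\ge(1-P)/2$, and $1-P$ obeys the triangle inequality. So if a segment with independent endpoints is cut into $n$ equal steps, some step has $1-\rho\ge1/(2n)$.

## 3 Tapered local Dirichlet process

### 3.1 Formulation

Let $f$ be the probability density proportional to $(1-|y|^2/\psi^2)_+^k$, where $k=1+\sqrt{1+p/2}$. Put $\iota_p=k/(k-2)$, so that $\iota_p<10$ and $\iota_p\to1$ as $p\to\infty$. Write $E_1(u)=\int_u^\infty z^{-1}e^{-z}\mathrm dz$.

**Definition 2** With the marked Poisson process of Sect. 2.2, let
$$T_h(x)=\frac{\tau_h}{f(x-\Gamma_h)},\qquad J_h(x)=E_1^{-1}\{T_h(x)/\alpha\},\qquad w_h(x)=\frac{J_h(x)}{\sum_jJ_j(x)}, \tag{4}$$
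where $J_h=0$ if $T_h=\infty$. The *tapered lDP* is $G_x=\sum_hw_h(x)\delta_{\theta_h}$.

As $x$ approaches the edge of an atom's neighborhood, the atom arrives later and its weight tends to zero. Kernel-rescaled arrival times come from the theory of max-stable processes (de Haan 1984), and a related device was used for foams by Kindler et al. (2008). The map from arrival times to jumps is that of Ferguson and Klass (1972). Foti and Williamson (2015) describe its earlier uses in dependent priors.

For small α, we obtain the sharp constant by modifying the first two spacings.

**Definition 3** Let $T_{(1)}(x)\le T_{(2)}(x)$ be the two smallest arrival times. The *respaced* tapered lDP replaces $T_h$ in the formula for $J_h$ by
$$R_h=T_{(2)}-\log(1+T_{(2)})+\log\frac{\min(T_h,T_{(2)})}{T_{(1)}}+(T_h-T_{(2)})_+ .$$

**Theorem 1** *Both processes are stationary, isotropic local priors. Almost surely, $x\mapsto G_x$ is locally Lipschitz in total variation.*

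### 3.2 Correlation

Put $m(u)=e^uE_1(u)$ and
$$\overline K(\alpha)=\frac{\alpha}{2(\alpha+3)}\,\mathbb E\{m(WS)^2\},$$
where $W\sim\mathrm{Beta}(2,\alpha+2)$ and $S\sim\mathrm{Gamma}(\alpha,1)$ are independent. With $Z$ standard normal, define
$$\Lambda_s(a,b)=\mathbb E\min\big(a,\,be^{-sZ-s^2/2}\big),\qquad r(s)=\int_0^\infty\!\!\int_0^\infty\Lambda_s\{E_1(u),E_1(v)\}\,\mathrm du\,\mathrm dv .$$
The function $\Lambda_s$ is the tail dependence function of the model of Hüsler and Reiss (1989). It is non-increasing in $s$, because $e^{-sZ-s^2/2}$ increases in convex order. Hence $r$ is non-increasing, with $r(0)=1$.

**Theorem 2** *Write $s=s_{x,x'}$.*

(a) *The tapered lDP satisfies*
$$1-\rho_{x,x'}\le\iota_p\overline K(\alpha)s^2\quad\text{and}\quad 1-\rho_{x,x'}\le C\min\{1,s,(1+1/\alpha)s^2\}.$$
*Moreover, $\overline K(\alpha)\to1-\pi^2/12$ as $\alpha\to\infty$.*

(b) *If $p,\alpha\to\infty$ and $s\to s_0<\infty$, the tapered lDP satisfies $\rho_{x,x'}\to r(s_0)$.*

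(c) *For $\alpha\le1$, the respaced process satisfies $1-\rho_{x,x'}\le\iota_p(1+C\sqrt\alpha)\,s^2/(6\alpha)$.*

## 4 Bounds for all local priors

### 4.1 Optimal order

**Theorem 3** *For all $p\ge1$, $\alpha>0$ and $s>0$,*
$$c\min\{1,s,(1+1/\alpha)s^2\}\le1-\rho^*_{p,\alpha}(s)\le C\min\{1,s,(1+1/\alpha)s^2\}.$$

By (2) and (3), the loss of the lDP exceeds the optimum by a factor of order $\max[1,\alpha/\{(1+\alpha)s\}]$. It is therefore optimal up to constants for $s\ge\min(\alpha,1)$, and can be improved by an unbounded factor below that scale. The theorem also shows that no local prior keeps ρ uniformly close to one at distance $\psi/\sqrt p$, although independence is required only at distance 2ψ.

### 4.2 Optimal correlation curve

**Theorem 4** *For each fixed $s>0$, $\rho^*_{p,\alpha}(s)\to r(s)$ as $p,\alpha\to\infty$ at any relative rate.*

Thus a single prior is asymptotically optimal at all scaled distances. In the same limit the lDP has correlation $2\Phi(-s/2)=\Lambda_s(1,1)$, where Φ is the normal distribution function. This is strictly smaller than $r(s)$, since $\Lambda_s(a,b)>\Lambda_s(1,1)\min(a,b)$ for distinct positive $a,b$. For example, Theorem 2 gives $r(1/2)>0.955$ and $r(1)>0.822$, against about 0.803 and 0.617 for the lDP.

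### 4.3 Optimal curvature

The atom masses of a DP have intensity $\nu(u)=\alpha u^{-1}(1-u)^{\alpha-1}$ on $(0,1)$. Let $N(u)=\int_u^1\nu$.

**Theorem 5**

(a) *For all $p\ge1$ and $\alpha>0$,*
$$K_{p,\alpha}\ \ge\ \frac{\alpha+1}2\int_0^1\frac{N(u)^2}{\nu(u)}\,\mathrm du\ \ge\ \frac{\alpha+1}{12\alpha}.$$

(b) *If $p\to\infty$ and $\alpha\to\infty$, then $K_{p,\alpha}\to1-\pi^2/12$.*

(c) *If $p\to\infty$ and $\alpha\to0$, then $\alpha K_{p,\alpha}\to1/6$.*

*Both limits hold at any relative rate.*

For arbitrary isotropic correlation functions of range 2ψ, the sharp constant of Ehm et al. (2004) is $j^2/(2p^2)$ in our scaling. Here $j$ is the first positive zero of the Bessel function of order $p/2-1$. That constant does not involve α and tends to $1/8$ as $p\to\infty$. Since $1-\pi^2/12\approx0.178$, the DP marginals have a cost in high dimension even as $\alpha\to\infty$. By part (a), the cost diverges in every dimension as $\alpha\to0$.

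Part (a) combines the isoperimetric inequality with a Cauchy–Schwarz argument familiar from phase transitions (Modica 1987). It treats the atoms separately and misses the constant in (c) by a factor of two. To recover that factor, we round the weights to a random partition with asymptotically no loss. We then use Gaussian smoothing and the multi-bubble theorem of Milman and Neeman (2022). Novaga and Song (2026) used this combination to obtain the factor $\sqrt2$ for convex lattice tiles. Lemma 4 is the version that we need, and we claim no novelty for its method.

## 5 Discussion

Exact DP marginals and finite range are compatible with a quadratic loss of correlation. In scaled distance, the gain over the lDP is confined, up to constants, to $s<\min(\alpha,1)$. The lower bounds use independence only to ensure that distant measures share no atoms. They therefore hold under the weaker condition that $\kappa_{x,x'}=0$ for $|x-x'|\ge2\psi$.

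The sharp constants are limits in high dimension. For fixed α, Theorems 2 and 5 give explicit bounds on $K_{p,\alpha}$ within a universal factor, but not its value. We have treated the whole Euclidean space, and a predictor space that is small relative to ψ may permit stronger dependence. Posterior computation for the tapered lDP remains to be developed.

## Appendix

We take ψ=1 throughout. We write $\|\cdot\|$ for the $\ell^2$ norm, $\mathbf 1_j$ for its $j$th unit vector, and $\omega_p$ for the volume of the unit ball.

### Proof of Lemma 1

By a measure isomorphism, take $G_0$ uniform on $[0,1]$. Let $\kappa_n$ be the probability that the two draws fall in the same dyadic interval of length $2^{-n}$. The average correlation over these intervals is $(\alpha+1)(\kappa_n-2^{-n})/(1-2^{-n})$, which tends to $\rho_{x,x'}$.

For iid atoms, conditioning on the weights gives the covariance $\kappa_{x,x'}G_0(B)\{1-G_0(B)\}$. Both variances equal $G_0(B)\{1-G_0(B)\}/(\alpha+1)$. ∎

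### Proof of Theorem 1

Fix $x$. By the mapping theorem, the pairs $(x-\Gamma_h,T_h(x))$ with $T_h(x)<\infty$ form a Poisson process of intensity $f(y)\,\mathrm dy\,\mathrm dT$. Hence the $J_h(x)$ are the jumps of a gamma process of mass α, and $G_x\sim\mathrm{DP}(\alpha G_0)$.

The spacings of the ordered $R_h$ are
$$T_{(2)}-\log(1+T_{(2)}),\quad\log(T_{(2)}/T_{(1)}),\quad T_{(3)}-T_{(2)},\ \dots$$
These are iid standard exponentials, because $T_{(2)}$ has survival function $(1+t)e^{-t}$ and $T_{(1)}/T_{(2)}$ is an independent uniform. So the respaced process also has DP marginals. In both cases $G_x$ uses only points with $|x-\Gamma_h|<1$, and the construction is invariant under rigid motions.

Now fix a compact ball $D$. The times $\tau_h$ of the points within distance 1 of $D$ form a homogeneous Poisson process. We have $T_h\ge\tau_h/\max f$, and $|\nabla T_h|\le T_h^2\max|\nabla f|/\tau_h$ wherever $T_h$ is finite. The locations are dense, so $T_{(2)}$ is bounded on $D$ by compactness. It follows that $T_{(1)},T_{(2)}$ are positive and Lipschitz on $D$. Consequently $R_h$ is bounded away from zero, and $R_h-T_h$ is bounded and Lipschitz, uniformly in $h$.

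Both $E_1^{-1}$ and its derivative decay exponentially. In either construction, the supremum and Lipschitz constant of $J_h$ on $D$ are therefore $O(e^{-a\tau_h})$ for some $a>0$. These bounds are summable, and $\sum_hJ_h$ is positive on $D$. Hence $w$ is Lipschitz from $D$ to $\ell^1$. ∎

### Proof of Theorem 2

Let $x'=x+te$ with $|e|=1$, and let a dot denote differentiation at $x$ in direction $e$. Theorem 1, stationarity and (1) give
$$1-\rho_{x,x'}\le\frac{\alpha+1}2\min\big(t^2\,\mathbb E\|\dot w\|^2,\ \sqrt2\,t\,\mathbb E\|\dot w\|\big), \tag{5}$$
where the second bound uses $\|w(x)-w(x')\|\le\sqrt2$.

Label the points by their order of arrival at $x$. Then $\dot T_j=-T_j\eta_j$, where the $\eta_j=\partial_e\log f(x-\Gamma_j)$ are iid, centered and independent of the arrival times. If $Y\sim f$, then $|Y|^2\sim\mathrm{Beta}(p/2,k+1)$. Since $p=2k(k-2)$,
$$\sigma^2:=\mathbb E\eta_j^2=\frac{4k^2}p\,\mathbb E\frac{|Y|^2}{(1-|Y|^2)^2}=\frac{k(p+2k)}{k-1}=p\,\iota_p .$$
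With $a_j=\dot J_j/J_j$, both constructions satisfy
$$\dot w=\sum_{j\ge1}w_ja_j(\mathbf 1_j-w)=\sum_{j\ge2}w_j(a_j-a_1)(\mathbf 1_j-w). \tag{6}$$

*Part (a).* Here $a_j=m(J_j)\eta_j$. The total $S=\sum_j J_j$ is Gamma(α,1) and independent of $w$. A size-biased weight $V$ is Beta(1,α). The remaining weights, renormalized, are independent of $V$ and have expected sum of squares $1/(\alpha+1)$. Therefore
$$\mathbb E\|\dot w\|^2=\sigma^2\,\mathbb E\sum_jw_j^2m(J_j)^2\|\mathbf 1_j-w\|^2=\sigma^2\frac{\alpha+2}{\alpha+1}\mathbb E\{V(1-V)^2m(VS)^2\}=\frac{2\sigma^2\overline K(\alpha)}{\alpha+1}.$$
With (5), this proves the first bound.

We use the standard inequalities $m(u)\le\log(1+1/u)\le u^{-a}/a$ for $0<a\le1$. For $b=\min(\alpha,1)/2$, Jensen's inequality and $\mathbb EW^{-1}=\alpha+3$ give
$$\mathbb E(WS)^{-b}\le(\alpha+3)^b\,\Gamma(\alpha-b)/\Gamma(\alpha)\le C.$$
Taking $a=b/4$ yields $\mathbb E\{m(WS)^4\}\le Cb^{-4}$, so $\overline K(\alpha)\le C(1+1/\alpha)$. As $\rho\ge0$, this proves the second bound for $\alpha\ge1$.

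For $\alpha\le1$, let $W'\sim\mathrm{Beta}(1,\alpha+1)$ be independent of $S$. Since $\|\mathbf 1_j-w\|\le\sqrt2(1-w_j)$,
$$\mathbb E\|\dot w\|\le\sqrt2\,\sigma\frac{\alpha}{\alpha+1}\mathbb E\,m(W'S)\le C\sigma\frac\alpha b\,\mathbb E(W'S)^{-b}\le C\sigma .$$
Then (5) supplies the remaining bound $1-\rho\le Cs$.

As $\alpha\to\infty$, $WS$ converges in law to Gamma(2,1). The fourth moment bound and integration by parts give
$$\overline K(\alpha)\to\frac12\int_0^\infty ue^uE_1(u)^2\,\mathrm du=\int_0^\infty E_1(u)\Big(1-\frac{1-e^{-u}}u\Big)\mathrm du=1-\int_0^1\frac{\log(1+z)}z\,\mathrm dz=1-\frac{\pi^2}{12}. \tag{7}$$

*Part (b).* Independence of $S$ and $w$ gives $\mathbb E\|J/\alpha-w\|^2=1/\{\alpha(\alpha+1)\}$. Hence
$$\rho_{x,x'}=(\alpha+1)\alpha^{-2}\,\mathbb E\sum_hJ_h(x)J_h(x')+O(\alpha^{-1/2}).$$
Counting the points with $J_h(x)>u$ and $J_h(x')>v$ yields
$$\mathbb E\sum_hJ_h(x)J_h(x')=\alpha\iint\mathbb E\min\Big\{E_1(u),\,E_1(v)\frac{f(Y+te)}{f(Y)}\Big\}\mathrm du\,\mathrm dv .$$
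As $p\to\infty$, $\sqrt p\,\langle Y,e\rangle$ converges in law to $Z$, and $p(1-|Y|^2)/(2k)\to1$ in probability. Consequently
$$\frac{f(Y+te)}{f(Y)}=\Big(1-\frac{2t\langle Y,e\rangle+t^2}{1-|Y|^2}\Big)_+^k$$
converges in law to $e^{-s_0Z-s_0^2/2}$. The integrand above is at most $E_1\{\max(u,v)\}$, so dominated convergence applies.

*Part (c).* Now $a_j=-e^{J_j}\dot R_j/\alpha$, where
$$\dot R_1=-\frac{T_2^2}{1+T_2}\eta_2,\qquad\dot R_2-\dot R_1=\eta_1-\eta_2,\qquad\dot R_j-\dot R_2=T_2\eta_2-T_j\eta_j\quad(j\ge2).$$
Comparing derivatives shows that $T_2^2/(1+T_2)\le2R_1$, and hence $T_j\le2R_j+1$. Also $(e^u-1)E_1(u)\le1$, so
$$|a_1+\dot R_1/\alpha|\le2|\eta_2|. \tag{8}$$
Given the arrival times, the root mean square of $\dot R_j$ is thus at most $C\sigma(1+R_j)$. For $j\ge2$, that of $a_j-a_1$ is at most $C\sigma e^{J_2}(1+R_j)/\alpha$.

Since $\mathrm d\log J/\mathrm dR\le-1/\alpha$, we have $w_j\le J_j/J_i\le e^{-(R_j-R_i)/\alpha}$ for $i\le j$. For $\alpha\le1$, a sum $X$ of $n$ independent standard exponentials satisfies
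$$\mathbb E\{(1+X)^2e^{-2X/\alpha}\}\le C\,\mathbb Ee^{-X/\alpha}=C\{\alpha/(1+\alpha)\}^n. \tag{9}$$
We split the last sum in (6) into four pieces.

1. On $\{J_2>1\}$ we have $R_2\le1$. By (9) and Minkowski's inequality, the root mean square of $\|\dot w\|$ given $R_1,R_2$ is at most $C\sigma e^{J_2}/\alpha$. The density of $J_2$ is at most $\alpha^2u^{-2}e^{-2u}$. So this piece has $L^2$ norm at most $C\sigma$.

2. On $\{J_2\le1\}$, the terms with $j\ge3$ have total $L^2$ norm at most $C\sigma\alpha^{-1}\sum_{j\ge3}\{\alpha/(1+\alpha)\}^{(j-1)/2}\le C\sigma$.

3. On $\{J_2\le1\}$, the inequality $E_1(u)\le\log(1+1/u)$ gives $e^{J_2}-1\le Ce^{-R_2/\alpha}$. By (8) and (9), replacing $a_2-a_1$ with $(\eta_2-\eta_1)/\alpha$ causes an error of $L^2$ norm at most $C\sigma$.

4. The remaining term has mean square at most $4\sigma^2\alpha^{-2}\mathbb E\{w_2^2(1-w_2)^2\}$. Since $w_2\le\{1+e^{(R_2-R_1)/\alpha}\}^{-1}\le1/2$, the expectation is at most $\alpha\int_0^\infty e^{2y}(1+e^y)^{-4}\mathrm dy=\alpha/12$.

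Together these give $(\mathbb E\|\dot w\|^2)^{1/2}\le\sigma\{(3\alpha)^{-1/2}+C\}$. Apply (5). ∎

### Two lemmas for the lower bounds

A *weight field* is a sequence of jointly measurable random functions $w_h:\mathbb R^p\to[0,1]$ with two properties. For each $x$, the nonzero $w_h(x)$ are distributed as the atom masses of a DP of precision α. Almost surely, every set $\{w_h>0\}$ has volume at most $\omega_p$. For a weight field, put $\rho_{x,x'}=(\alpha+1)\mathbb E\langle w(x),w(x')\rangle$.

**Lemma 2** (a) *If a local prior has $\rho\ge\varrho$ at all distances up to $t$, then for every $t'<t$ some weight field has $\rho\ge\varrho$ at all distances up to $t'$.*

(b) *If a local prior has $1-\rho_{x,x'}\le Ks_{x,x'}^2$ for all $x,x'$, then some weight field has the same ρ.*

*Proof* Independent DPs with a non-atomic base measure almost surely share no atoms. Enumerate the distinct atoms $\theta_h$ of all the $G_x$ with $x\in\mathbb Q^p$. Almost surely, each set $\{x\in\mathbb Q^p:G_x\{\theta_h\}>0\}$ has diameter at most 2. Let $[x]_n$ denote rounding to $2^{-n}\mathbb Z^p$.

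For (a), take $1<\lambda<t/t'$ and $w_h(x)=G_{[\lambda x]_n}\{\theta_h\}$. For large $n$, the map $x\mapsto[\lambda x]_n$ sends distances at most $t'$ to distances at most $t$, and distances above 2 to distances above 2.

For (b), take $w_h(x)=\liminf_nG_{[x]_n}\{\theta_h\}$. For each $x$, (1) and the Borel–Cantelli lemma show that the atom masses of $G_{[x]_n}$ converge almost surely in $\ell^2$ to those of $G_x$. Hence $G_x=\sum_hw_h(x)\delta_{\theta_h}$ almost surely.

In both cases $\{w_h>0\}$ has diameter at most 2, and the isodiametric inequality bounds its volume by $\omega_p$. ∎

**Lemma 3** *Let $Y$ have a radially non-increasing density, and let $U$ be independent and uniform on the unit ball. If $A,B$ have volumes $0<a\le\omega_p$ and $b<\infty$, then*
$$\int_A\Pr(x+Y\in B)\,\mathrm dx\le a\Pr(|U+Y|^p\le b/a).$$
*If $p\to\infty$ and $\sqrt p\,|Y|\to s$ in probability, the right side is at most $\Lambda_s(a,b)+\epsilon_pa$, where $\epsilon_p\to0$ does not depend on $a,b$.*

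*Proof* By the Riesz rearrangement inequality (Lieb and Loss 2001, Theorem 3.7), the integral does not decrease when $A,B$ are replaced with centered balls of the same volumes. If the first ball has radius $\ell\le1$, the integral becomes $a\Pr(|U+Y/\ell|^p\le b/a)$. The overlap of two balls is non-increasing in the distance between their centers, so we may replace $Y/\ell$ with $Y$.

The variable $V=|U|^p$ is uniform on $(0,1)$. Also, $p(|U+Y|^2-|U|^2)/2$ converges in law to $sZ+s^2/2$, jointly with $V$ and independently of it. So $|U+Y|^p$ converges in law to $Ve^{sZ+s^2/2}$. The limiting distribution function $\Lambda_s(1,\cdot)$ is continuous, so the distribution functions converge uniformly. ∎

Below, $Q$ is a cube whose side tends to infinity before any other limit is taken.

### Proof of Theorem 3

The upper bound is Theorem 2(a). Suppose that a local prior has $\rho\ge\varrho$ up to scaled distance $s$. By Lemma 2, take a weight field with $\rho\ge\varrho$ up to distance $s/(2\sqrt p)$. Let $Y$ be independent and uniform on the ball of that radius. Concavity of $\delta_p$ gives
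$$\Pr(|U+Y|>1)=\mathbb E\,\delta_p(\sqrt p\,|Y|)\ge\delta/2,\qquad\text{where }\delta=\delta_p(s/2).$$
By Lemma 3 with $B=A$, every $A$ of volume at most $\omega_p$ satisfies
$$\mathbb E\int|1_A(x+Y)-1_A(x)|\,\mathrm dx\ge\delta\,\mathrm{vol}(A).$$

Put $g(u)=u(1-u)$ and $\Psi(u)=\int_0^ug$. Apply the last inequality to the superlevel sets of $\Psi(w_h)1_Q$, integrate over the level, and sum over $h$. Since $Y$ is bounded, pairs with exactly one point in $Q$ contribute $o(\mathrm{vol}\,Q)$ in expectation. Therefore
$$\sup_{s_{x,x'}\le s/2}\mathbb E\sum_h|\Psi(w_h(x'))-\Psi(w_h(x))|\ge\delta\int\Psi\nu\ge\frac{\delta}{6(\alpha+1)},$$
where we used $\Psi(u)\ge u^2/6$.

On the other hand, $|\Psi(v)-\Psi(u)|\le g(u)|v-u|+(v-u)^2/2$, and
$$\int g^2\nu=\frac{\alpha}{(\alpha+2)(\alpha+3)}\le\frac{\alpha}{(\alpha+1)^2}. \tag{10}$$
Cauchy–Schwarz and (1) now give
$$\frac\delta6\le\Big\{\frac{2\alpha(1-\varrho)}{\alpha+1}\Big\}^{1/2}+(1-\varrho).$$
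Thus $1-\varrho\ge\min\{\delta/12,\ (1+1/\alpha)\delta^2/288\}$, and (3) completes the proof. ∎

### Proof of Theorem 4

Theorem 2(b), compactness of $[0,s]$ and monotonicity of $r$ give $\liminf\rho^*_{p,\alpha}(s)\ge r(s)$.

Conversely, let $\varrho<\rho^*_{p,\alpha}(s)$. Take a weight field with $\rho\ge\varrho$ up to distance $\{1-1/(2p)\}s/\sqrt p$, and let $Y$ be uniform on the ball of that radius. Put $A_{h,u}=\{x\in Q:w_h(x)>u\}$, so that $\mathbb E\sum_h\mathrm{vol}(A_{h,u})=N(u)\,\mathrm{vol}\,Q$. Writing each weight as an integral over its levels gives
$$\frac{\varrho}{\alpha+1}\{1-o(1)\}\,\mathrm{vol}\,Q\le\iint\mathbb E\sum_h\int_{A_{h,u}}{\Pr}_Y(x+Y\in A_{h,v})\,\mathrm dx\,\mathrm du\,\mathrm dv .$$

Because $\Lambda_s$ is an average of minima of linear functions,
$$\mathbb E\sum_h\Lambda_s(a_h,b_h)\le\Lambda_s\Big(\mathbb E\sum_ha_h,\ \mathbb E\sum_hb_h\Big)$$
for non-negative random $a_h,b_h$. By Lemma 3, the $(u,v)$ integrand divided by $\mathrm{vol}\,Q$ is at most $\Lambda_s\{N(u),N(v)\}+\epsilon_pN(u)$. It is also at most $\min\{N(u),N(v)\}$.

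Let $N_\alpha(y)=N(y/\alpha)/\alpha$, extended by zero for $y\ge\alpha$. We obtain
$$\varrho\le\frac{\alpha+1}\alpha\iint\min\big[\Lambda_s\{N_\alpha(y),N_\alpha(z)\}+\epsilon_pN_\alpha(y),\ N_\alpha\{\max(y,z)\}\big]\,\mathrm dy\,\mathrm dz .$$
Finally, $N_\alpha(y)=\int_y^\alpha z^{-1}(1-z/\alpha)^{\alpha-1}\mathrm dz$ tends to $E_1(y)$, and it is at most $E_1(y/2)$ for $\alpha\ge2$. By dominated convergence, the right side tends to $r(s)$. ∎

### Two lemmas on perimeter

Write Per for perimeter and $\mathrm{Per}_\gamma$ for perimeter weighted by the standard Gaussian density. For the standard facts on perimeter and total variation used below, see Ambrosio et al. (2000).

We use the following theorem of Milman and Neeman (2022). Among partitions of $\mathbb R^n$ into $l$ cells of prescribed positive Gaussian measures, where $2\le l\le n+1$, the sum of the Gaussian perimeters is minimized by the Voronoi cells of $l$ equidistant points.

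**Lemma 4** *Let*
$$\beta_p=\liminf_Q\ \inf\ \frac{\sum_h\mathrm{Per}(A_h)}{p\,\mathrm{vol}\,Q},$$
*where the infimum is over countable Borel partitions of $Q$ into sets of volume at most $\omega_p$. Then $\liminf_{p\to\infty}\beta_p\ge\sqrt2$.*

*Proof* Let $Z_0,Z_1,\dots$ be iid standard normals. Fix an integer $q\ge2$ and $\lambda>0$, and put $\mu_q=\mathbb E\max_{1\le i\le q}Z_i$. Consider a countable partition of $\mathbb R^p$ whose cells of Gaussian measure at most λ have total measure $\xi$. We claim that
$$\sum_h\mathrm{Per}_\gamma(A_h)\ge\sqrt2\,\mu_q\,(\xi-q\lambda-3/q). \tag{11}$$

Merge the small cells greedily into $n\le q$ groups with measures $v_1,\dots,v_n\in[1/q,1/q+\lambda]$, leaving at most $1/q$ of their measure unused. Then $n/q\ge\xi-q\lambda-1/q$. Merge everything else into a cell of measure $v_0$, discarding it if it is null. Merging does not increase the sum of the perimeters.

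After adding dummy coordinates, the multi-bubble theorem compares this partition with cells $\Omega_i=\{z:z_i+c_i=\max_j(z_j+c_j)\}$ of measures $v_i$. The outward normals of $\Omega_i$ have $i$th coordinate $-1/\sqrt2$. The divergence theorem therefore gives
$$\sum_i\mathrm{Per}_\gamma(\Omega_i)=\sqrt2\,\mathbb EZ_{I_0},\qquad I_0=\arg\max_i(Z_i+c_i).$$
Every random index $I$ with law $(v_i)$ has $\mathbb EZ_I\le\mathbb EZ_{I_0}$, since $\mathbb Ec_I=\mathbb Ec_{I_0}$.

Let $I^*=\arg\max_{1\le i\le q}Z_i$. Set $I=I^*$ if $I^*\le n$. Otherwise draw $I$ with fresh randomness so that its overall law is $(v_i)$. For distinct $i,j\in\{1,\dots,q\}$, symmetry gives $\mathbb E(Z_i\mid I^*=j)=-\mu_q/(q-1)$. Thus $\mathbb EZ_I\ge\mu_q(n/q-2/q)$, which proves (11).

Now partition $Q$ as in the statement and add the cell $Q^c$. Fix $s>0$, and let $\gamma_z$ be the normal law with mean $z$ and covariance $(s/p)^2I_p$. Apply (11) after standardizing $\gamma_z$, and integrate over $z\in Q$. The left side is then at most $(s/p)\{\sum_h\mathrm{Per}(A_h)+\mathrm{Per}(Q)\}$.

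The set $B_h=\{z:\gamma_z(A_h)>\lambda\}$ has volume at most $\mathrm{vol}(A_h)/\lambda$. By Lemma 3,
$$\int_Q\xi(z)\,\mathrm dz\ge\int_Q\gamma_z(Q)\,\mathrm dz-\sum_h\int_{B_h}\gamma_z(A_h)\,\mathrm dz\ge\{1-o(1)-\Lambda_s(1,1/\lambda)-\epsilon_p\}\,\mathrm{vol}\,Q .$$
Consequently
$$\liminf_p\beta_p\ge\sqrt2\,(\mu_q/s)\{1-\Lambda_s(1,1/\lambda)-q\lambda-3/q\}.$$
For $0<a<1$, take $\lambda=e^{-as^2/2}$ and $q=\lceil1/(s\lambda)\rceil$. As $s\to\infty$, the expression in braces tends to 1, and $\mu_q\sim\sqrt{2\log q}\sim s\sqrt a$. Let $a\uparrow1$. ∎

Let $\mathrm{av}_e$ denote the average over unit vectors $e\in\mathbb R^p$. Put $c_p=\mathrm{av}_e|e_1|$, which is at least $\sqrt{2/(\pi p)}$.

**Lemma 5** *Let $F_h\ge0$ be jointly measurable random functions such that each $\{F_h>0\}$ has volume at most $\omega_p$, and $\mathbb E\sum_hF_h(x)=\mu<\infty$ for all $x$. Suppose that*
$$\Delta_t(x,e)=t^{-1}\,\mathbb E\sum_h|F_h(x+te)-F_h(x)|$$
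*is uniformly bounded for $0<t\le1$, and that $\mathrm{av}_e\limsup_{t\downarrow0}\Delta_t(x,e)\le c_pM$ for almost every $x$. Then $M\ge p\mu$. If the $F_h$ are the indicators of a partition, up to null sets, then $M\ge p\beta_p$.*

*Proof* The total variation of an integrable function $F$ satisfies
$$c_p\mathrm{TV}(F)\le\mathrm{av}_e\liminf_{t\downarrow0}t^{-1}\int|F(x+te)-F(x)|\,\mathrm dx .$$
Apply this to $F_h1_Q$. Fatou's lemma, and its reverse form for the bounded functions $\Delta_t$, give
$$\mathbb E\sum_h\mathrm{TV}(F_h1_Q)\le M\,\mathrm{vol}\,Q+\mu\,\mathrm{Per}(Q).$$
The isoperimetric inequality gives $\mathrm{Per}(A)\ge p\,\mathrm{vol}(A)$ when $\mathrm{vol}(A)\le\omega_p$. By the coarea formula, the left side is at least $p\mu\,\mathrm{vol}\,Q$. For a partition, use the definition of $\beta_p$ instead. Then let $Q$ grow. ∎

### Proof of Theorem 5

Suppose that a local prior has $1-\rho_{x,x'}\le Ks_{x,x'}^2$ for all pairs, and take the weight field of Lemma 2(b). By (1), $x\mapsto w(x)$ is Lipschitz into the Hilbert space $L^2(\Pr;\ell^2)$. By Rademacher's theorem for Hilbert-valued maps, it is differentiable at almost every $x$, with
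$$\mathbb E\sum_h|\nabla w_h(x)|^2\le\mathcal D:=2Kp^2/(\alpha+1). \tag{12}$$

*Part (a).* Let $g\ge0$ be Lipschitz on $[0,1]$ with $g(0)=0$, and put $\Psi(u)=\int_0^ug$. Apply Lemma 5 to $F_h=\Psi(w_h)$, for which $\mu=\int gN$. We have $|\Psi(v)-\Psi(u)|\le g(u)|v-u|+O\{(v-u)^2\}$, so
$$\mathrm{av}_e\limsup_{t\downarrow0}\Delta_t\le c_p\,\mathbb E\sum_hg(w_h)|\nabla w_h|\le c_p\Big(\mathcal D\int g^2\nu\Big)^{1/2}.$$
It follows that
$$K\ge\frac{\alpha+1}2\,\frac{(\int gN)^2}{\int g^2\nu}.$$
By density in $L^2(\nu)$, the supremum of the last ratio is $\int N^2/\nu$. This proves the first inequality.

For the second, take $g(u)=u(1-u)$. Then $\int gN=(3\alpha+2)/\{6(\alpha+1)(\alpha+2)\}$. Use (10) and the inequality $(3\alpha+2)^2(\alpha+3)\ge6(\alpha+1)^2(\alpha+2)$.

*Part (b).* The integral bound in (a) equals
$$\frac{\alpha+1}{2\alpha}\int_0^\alpha N_\alpha(y)^2\,y\,(1-y/\alpha)^{1-\alpha}\,\mathrm dy .$$
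By Fatou's lemma and (7), its lower limit is at least $1-\pi^2/12$. Theorem 2(a) gives the matching upper bound.

*Part (c).* The upper bound is Theorem 2(c). For the lower bound, fix $0<\varepsilon<1$ and assume $\alpha\le1$.

*Step 1: removing small atoms.* For a probability vector $w$, define $\tilde w_h=\{(1+\varepsilon)w_h-\zeta\}_+$, where $\zeta>0$ makes the sum equal to one. This is the $\ell^2$ projection of $(1+\varepsilon)w$ onto the convex set of probability vectors. Hence $w\mapsto\tilde w$ is 2-Lipschitz. The threshold ζ is continuous in $w$.

Let $n=n(w)$ be the least number of coordinates with total mass at least $1-\varepsilon/8$. Then
$$\varepsilon=\sum_h\min\{(1+\varepsilon)w_h,\zeta\}\le n\zeta+\varepsilon/4 .$$
So $\zeta\ge3\varepsilon/(4n)$, and $\tilde w$ has at most $\varepsilon/\zeta\le2n$ nonzero coordinates.

For DP weights, stick-breaking shows that $n-1$ is stochastically dominated by a Poisson variable of mean $\alpha\log(8/\varepsilon)$. Therefore
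$$\mathbb E(n^3;\,n\ge3)\le C_\varepsilon\alpha^2, \tag{13}$$
where $C_\varepsilon$ denotes a constant depending only on ε.

*Step 2: rounding.* Let $H(u)=3u^2-2u^3$ on $[0,1]$, extended by 0 to the left and 1 to the right. Put $b_h=H(\tilde w_h)$. Using fresh iid standard exponentials $X_h$, define $I(w)=\arg\min_hX_h/b_h$. This is rounding by exponential clocks, as in Buchbinder et al. (2013).

Let $d(w,w')=\Pr\{I(w)\ne I(w')\}$, where the probability is over the clocks. When $b_hb_h'>0$,
$$\Pr\{I(w)=I(w')=h\}=\Big\{\sum_j\max(b_j/b_h,\,b'_j/b'_h)\Big\}^{-1}\ge\frac{\min(b_h,b_h')}{\sum_j\max(b_j,b_j')}.$$
Summing over $h$ gives $d\le\sum_h|b_h-b'_h|/\sum_hb_h$. The denominator is at least $\sum_h\tilde w_h^2\ge1/(2n)$. The numerator is at most $3\sum_h(\tilde w_h-\tilde w_h')_+\le3\sqrt{2n}\,\|\tilde w-\tilde w'\|$. Thus
$$d(w,w')\le C\,n(w)^{3/2}\|w-w'\|. \tag{14}$$

*Step 3: two dominant atoms.* Suppose that $n(w)\le2$, and let $w_i\ge w_j$ be the two largest weights. Every other coordinate has $(1+\varepsilon)w_h\le\varepsilon/4<\zeta$. So $\tilde w'$ is supported on $\{i,j\}$ for all $w'$ near $w$. Since $H(u)+H(1-u)=1$, such $w'$ satisfy
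$$d(w,w')=|H\{u(w)\}-H\{u(w')\}|,\qquad u(w)=\tfrac12+\tfrac{1+\varepsilon}2(w_i-w_j). \tag{15}$$
Here $u(w)\ge\max(w_i,1/2)$ and $w_i\ge1/2-\varepsilon/16$. The derivative $H'$ is non-increasing on $[1/2,\infty)$, and $\nu(u)\le\alpha/\{u(1-u)\}$. For DP weights it follows that
$$\mathbb E\{H'(u(w))^2;\,n\le2\}\le\int_{1/2}^1(H')^2\nu+\frac94\int_{1/2-\varepsilon/16}^{1/2}\nu\le\alpha(3+\varepsilon). \tag{16}$$

*Step 4: the perimeter of the rounded field.* Use the same clocks at every $x$, and set $F_h(x)=1\{I(w(x))=h\}$. These are the indicators of a partition whose $h$th cell lies in $\{w_h>0\}$. In Lemma 5 we have $\Delta_t=2t^{-1}\mathbb E\,d\{w(x),w(x+te)\}$, which is bounded by (14) and Cauchy–Schwarz.

Fix a point of differentiability. By (14), the random quotient $d/t$ is dominated by $Cn(w(x))^{3/2}\|w(x+te)-w(x)\|/t$, which converges in $L^1$. On $\{n\le2\}$, its limit in probability is obtained by differentiating (15). Hence
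$$\limsup_{t\downarrow0}\Delta_t\le(1+\varepsilon)\,\mathbb E\{H'(u(w))\,|\partial_ew_i-\partial_ew_j|;\,n\le2\}+C\,\mathbb E\{n^{3/2}\|\partial_ew\|;\,n\ge3\}.$$

Write $\|\nabla w\|^2=\sum_h|\nabla w_h|^2$. The directional averages satisfy
$$\mathrm{av}_e|\partial_ew_i-\partial_ew_j|\le\sqrt2\,c_p\|\nabla w\|,\qquad\mathrm{av}_e\|\partial_ew\|\le p^{-1/2}\|\nabla w\|\le Cc_p\|\nabla w\|.$$
Cauchy–Schwarz, (12), (13), (16) and Lemma 5 now yield
$$\beta_p\le\Big(\frac{2K}{\alpha+1}\Big)^{1/2}\Big\{(1+\varepsilon)\sqrt{2\alpha(3+\varepsilon)}+C_\varepsilon\alpha\Big\}.$$
This holds for every admissible $K$, and $C_\varepsilon$ does not depend on $p$. By Lemma 4, as $p\to\infty$ and $\alpha\to0$,
$$\liminf\,\alpha K_{p,\alpha}\ge\frac1{2(1+\varepsilon)^2(3+\varepsilon)}.$$
Let $\varepsilon\downarrow0$. ∎
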